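# A sharp decomposition theorem for non-reversible and trans-dimensional Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how the convergence rate of a trans-dimensional Markov chain depends on its within-model and between-model components, without assuming that any of the three chains is reversible. Let $\tau_w$ and $\tau_b$ be the $L^2$ relaxation times of the components. Let $m$ measure how often the within-model dynamics is interrupted during one of its own relaxation times. Up to universal constants, the relaxation time of the full chain is shown to lie between $\tau_w/(1+m)+\tau_b/(1+m)^2$ and $(1+m)\tau_w+(1+m)^2\tau_b$. All four exponents are optimal. When $m$ is bounded, the two relaxation times add, and non-reversible acceleration at either level is preserved. The theorem yields a square-root speed-up for non-reversible jump samplers with inexact within-model moves, and exponential convergence for the reversible jump Zig-Zag sampler.

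## 1 Introduction

A trans-dimensional Markov chain Monte Carlo (MCMC) algorithm, such as the reversible jump sampler of Green (1995), updates the parameter of the current statistical model and also moves between models. The two kinds of moves are designed separately. Non-reversible dynamics have been proposed for both: piecewise deterministic processes within models (Chevallier et al., 2023), and persistent jumps between them (Gagnon and Doucet, 2021). This article asks how the speeds of the two parts determine the speed of the whole.

Let $\mathsf K$ be a finite or countable set of models. Model $k$ has probability $w_k>0$ and a measurable parameter space $\mathsf Z_k$ carrying a probability measure $\Phi_k$. The target is given by $\Pi(\{k\}\times\mathsf A)=w_k\Phi_k(\mathsf A)$. Let $P$ be a Markov transition kernel (Mtk) with $\Pi P=\Pi$. Its between-model, or projected, kernel is

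$$\bar P(k,k')=\int\Phi_k(dz)\,P\big((k,z),\{k'\}\times\mathsf Z_{k'}\big).$$

Any Markov chain with a countable partition of its state space can be written in this way. For an Mtk $Q$, let $\|Q\|$ be its norm on the square-integrable functions that have mean zero under its stationary law. Its relaxation time is

$$\tau(Q)=\inf\{t\ge1:\|Q^t\|\le1/2\}.$$

After $j\tau(Q)$ steps, the $L^2$ distance to stationarity has shrunk by a factor of at least $2^j$. Unlike a one-step norm, $\tau$ registers the acceleration that non-reversibility can produce (Eberle and Lörler, 2024). Write $\tau_b=\tau(\bar P)$, and write $\tau_w$ for the largest relaxation time of the within-model kernels $P_k$.

For lazy reversible chains, the decomposition theorem of Caracciolo et al. (1992), published by Madras and Randall (2002), gives $\tau(P)\lesssim\tau_w\tau_b$. Jerrum et al. (2004) improved this to $\tau_w+\tau_b+e_{\max}\tau_w\tau_b$, where $e_{\max}$ is the largest one-step probability of leaving a block. Pillai and Smith (2017) gave related bounds based on occupation times.

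Qin (2023) brought the method to non-reversible trans-dimensional chains. If $P\ge cP_k$ on each model, his bound yields

$$\tau(P)\lesssim\frac{\tau_w\,c^{-2\tau_w}}{\operatorname{Gap}(\overline{P^*P})},\tag{1}$$

where $\overline{P^*P}$ is the projection of $P^*P$. He asked whether it can be sharpened. There are three losses in (1). It is exponential in $\tau_w$, it multiplies the two time scales, and it replaces the between-model motion by a reversible one, which erases any acceleration.

Later extensions work with one-step norms (Qin, 2025) or reversible kernels (Qin, 2026). Eberle and Lörler (2026) bound relaxation times through singular values, in a two-component framework that includes lifts of reversible processes. A recent preprint on flow Poincaré inequalities (arXiv:2612.14512) treats certain non-reversible chains whose projection is reversible. Its Remark 1 raises the extension of decomposition theory to arbitrary chains, and singles out the reversibility of $\bar P$ as a restriction.

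This article gives that extension. Theorem 5 compares $\tau(P)$ with $\tau(\bar P)$ in both directions for any chain and any partition, at the price of a one-step within-block Poincaré constant. The main result, Theorem 1, replaces that price by an optimal dimensionless factor, and measures the within-model kernels by their own relaxation times.

Section 2 collects facts about contractions. Section 3 proves the decomposition theorems. Section 4 shows that they are sharp and applies them to two samplers. Section 5 discusses limitations, and the Supplement contains the remaining proofs. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 1.1 Bounds on the relaxation time: An overview

Let $P_k$ be an Mtk on $\mathsf Z_k$ with $\Phi_kP_k=\Phi_k$, and put $t_k=\tau(P_k)$. Let $T$ be the Mtk that never changes the model and applies $P_k$ in model $k$. Let $T^*$ be its adjoint in $L^2(\Pi)$.

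Suppose that $\Pi(dx)T(x,dy)$ has a density $\ell$ with respect to $\Pi(dx)P(x,dy)$. For $(X,Y)\sim\Pi(dx)P(x,dy)$, set

$$q(X)=\mathbb E\big[(\ell(X,Y)-1)^2\mid X\big],\qquad q_*(Y)=\mathbb E\big[(\ell(X,Y)-1)^2\mid Y\big].$$

Thus $q(x)$ is the $\chi^2$ divergence of $T(x,\cdot)$ from $P(x,\cdot)$, and $q_*$ is its counterpart in reversed time. One may think of $q(x)$ as the rate at which $P$ interrupts the within-model dynamics at $x$.

**Theorem 1.** *Assume the following.*

- **(H1)** *$\tau_w:=\sup_kt_k<\infty$.*
- **(H2)** *The density $\ell$ exists, and there is $m<\infty$ such that, for each $k$, almost everywhere on $\{k\}\times\mathsf Z_k$,*

$$\sum_{t=0}^{t_k-1}T^tq\le m,\qquad\sum_{t=0}^{t_k-1}(T^*)^tq_*\le m.$$

*Then*

$$\frac{\tau_w}{1+m}+\frac{\tau_b}{(1+m)^2}\;\lesssim\;\tau(P)\;\lesssim\;(1+m)\,\tau_w+(1+m)^2\,\tau_b.\tag{2}$$

*In particular, $P$ is $L^2(\Pi)$ geometrically convergent whenever $\tau_b<\infty$.*

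Condition (H2) follows from the minorization assumed by Qin (2023).

**Lemma 2.** *If $P((k,z),\{k\}\times\cdot)\ge c_kP_k(z,\cdot)$ for all $k$ and $z$, then (H2) holds with $m=\sup_kt_k(1-c_k)/c_k$, provided this is finite.*

*Proof.* Both joint laws have marginals $\Pi$, so $\mathbb E[\ell\mid X]=\mathbb E[\ell\mid Y]=1$. The density vanishes unless $X$ and $Y$ lie in a common model $k$, where $\ell\le1/c_k$. Hence $q$ and $q_*$ are at most $1/c_k-1$ on model $k$. ∎

For example, if $c_k\ge1-1/(2t_k)$ for every $k$, then $\tau(P)\asymp\tau_w+\tau_b$. Condition (H2) also allows $q$ to be large on a set that the within-model chain visits only briefly. This covers jumps triggered at a boundary, as in Section 4.3.

## 2 Preliminaries

Hilbert spaces are complex, and inner products are linear in the second argument. The space of mean-zero functions in $L^2(\Pi)$ is denoted by $L_0^2(\Pi)$. The definition of $\tau$ applies to any contraction $Q$.

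Put $D_Q(f)=\|f\|^2-\|Qf\|^2$. If $Q=aI+(1-a)Q'$ for a contraction $Q'$ and $a\in[0,1]$, then expanding the square gives

$$D_Q(f)\ge2a\operatorname{Re}\langle f,(I-Q)f\rangle.\tag{3}$$

For $|\zeta|<1$, define the quadratic form

$$s_Q(\zeta,u)=2\operatorname{Re}\langle u,(I-\zeta Q)^{-1}u\rangle-\|u\|^2.$$

Let $f=(I-\zeta Q)^{-1}u$ and $h=(I-\bar\zeta Q^*)^{-1}u$. Then $s_Q(\zeta,u)=\|f\|^2-\|f-u\|^2=\|h\|^2-\|h-u\|^2$. Since $f-u=\zeta Qf$ and $h-u=\bar\zeta Q^*h$,

$$0\le\max\{D_Q(f),D_{Q^*}(h)\}\le s_Q(\zeta,u)\le2|\langle u,f\rangle|.\tag{4}$$

Let $\sigma(Q)$ be the supremum of $s_Q(\zeta,u)$ over $|\zeta|<1$ and $\|u\|=1$. Taking $\zeta=0$ shows that $\sigma(Q)\ge1$. On the zero space, set $\sigma(Q)=1$.

For vectors $u_1,\dots,u_n$, expanding the resolvent in powers of $\zeta$ gives

$$V_Q:=\sum_t\|u_t\|^2+2\operatorname{Re}\sum_{t<t'}\langle u_t,Q^{t'-t}u_{t'}\rangle=\lim_{\rho\uparrow1}\frac1{2\pi}\int_0^{2\pi}s_Q\Big(\rho e^{i\theta},\sum_te^{-it\theta}u_t\Big)\,d\theta.\tag{5}$$

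If $Q$ is an Mtk and the $u_t$ are real with mean zero, then $V_Q$ is the variance of $\sum_tu_t(X(t))$ under the stationary chain.

The next lemma is a discrete-time counterpart of the resolvent criterion of Wei (2021). It is proved in Section A.

**Lemma 3.** *For any contraction, $\sigma(Q)/4\le\tau(Q)\le4\sigma(Q)$. Consequently, if $\delta\in(0,1]$ and $\|(I-\zeta Q)f\|\ge\delta\|f\|$ for all $f$ and all $|\zeta|<1$, then $\tau(Q)\le8/\delta$.*

The following elementary implication for nonnegative numbers will also be used:

$$x\le a+b\sqrt x\quad\Longrightarrow\quad x\le2a+b^2.\tag{6}$$

## 3 Convergence Analysis

### 3.1 Markov chain decomposition

This subsection assumes only that $\Pi P=\Pi$. Let $E$ be conditional expectation given the model. As in Caracciolo et al. (1992) and Qin (2023), split $L_0^2(\Pi)=H_0\oplus H_1$, where $H_0$ consists of functions of the model and $H_1=\ker E$. Then $\bar P$ is the restriction of $EP$ to $H_0$.

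The earlier arguments decompose the loss of norm in one step. The following lemma decomposes the resolvent, using the Schur complement identity.

**Lemma 4.** *For $|\zeta|<1$ and $u\in L_0^2(\Pi)$, write $f=(I-\zeta P)^{-1}u$ and $g=(I-E)f$. Suppose there are constants $\eta$ and $\beta$ such that, for all $|\zeta|<1$:*

*(a) if $u\in H_0$, then $|\langle h,Pg\rangle|\le\eta\,D_{\bar P^*}(h)^{1/2}D_P(f)^{1/2}$ for all $h\in H_0$;*

*(b) if $u\in H_1$, then $s_P(\zeta,u)\le\beta\|u\|^2$.*

*Put $C=(1+2\eta)^2$. Then*

$$C^{-1}s_{\bar P}(\zeta,u)\le s_P(\zeta,u)\le C\,s_{\bar P}(\zeta,u),\qquad u\in H_0,\tag{7}$$

*and $C^{-1}\sigma(\bar P)\le\sigma(P)\le C\sigma(\bar P)+\beta$.*

*Proof.* Let $u\in H_0$ and $h=(I-\bar\zeta\bar P^*)^{-1}u$. Applying $E$ to $(I-\zeta P)f=u$ gives $(I-\zeta\bar P)Ef=u+\zeta EPg$. Pairing with $h$ yields

$$\langle u,f\rangle=\langle h,u\rangle+\zeta\langle h,Pg\rangle.$$

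Write $s=s_P(\zeta,u)$ and $\bar s=s_{\bar P}(\zeta,u)$. By (a) and (4),

$$|s-\bar s|\le2|\langle h,Pg\rangle|\le2\eta\sqrt{s\bar s}.$$

So each of $\sqrt s$ and $\sqrt{\bar s}$ is at most $\eta+\sqrt{1+\eta^2}\le1+2\eta$ times the other. This proves (7) and the lower bound on $\sigma(P)$.

The form $s_P(\zeta,\cdot)$ is nonnegative, so its square root is a seminorm. For $u=u_0+u_1$ with $u_i\in H_i$,

$$s_P(\zeta,u)\le\Big(\sqrt{C\sigma(\bar P)}\,\|u_0\|+\sqrt\beta\,\|u_1\|\Big)^2\le\big(C\sigma(\bar P)+\beta\big)\|u\|^2.\qquad∎$$

**Theorem 5.** *Suppose that $\lambda\in(0,1]$ and $D_P(f)\ge\lambda\|(I-E)f\|^2$ for all $f$. Then*

$$\lambda\,\tau(\bar P)\lesssim\tau(P)\lesssim\tau(\bar P)/\lambda.$$

*Proof.* For $h\in H_0$,

$$\|(I-E)P^*h\|^2=\|P^*h\|^2-\|\bar P^*h\|^2\le D_{\bar P^*}(h).$$

Since $\langle h,Pg\rangle=\langle(I-E)P^*h,g\rangle$, condition (a) of Lemma 4 holds with $\eta=\lambda^{-1/2}$. For a unit vector $u\in H_1$ and $s=s_P(\zeta,u)$, (4) gives $s\le2\|g\|\le2\sqrt{s/\lambda}$. So (b) holds with $\beta=4/\lambda$. Apply Lemmas 3 and 4. ∎

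If $P$ holds in place with probability at least $1/2$, then (3) bounds $D_P$ below by the Dirichlet form of $(P+P^*)/2$. One may then take $\lambda$ to be the smallest spectral gap among the restrictions of $(P+P^*)/2$ to the blocks. Theorem 5 is therefore the Madras–Randall bound with reversibility removed.

It still measures the within-model motion by a one-step quantity, and it still gives a product. The next two lemmas remove both drawbacks.

### 3.2 Two estimates on the within-model moves

From now on, assume (H1) and (H2). In particular, $q,q_*\le m$. Bounded functions are identified with multiplication operators.

**Lemma 6.** *For $f,h\in L^2(\Pi)$, there are $\xi,\xi'\in L^2(\Pi)$ such that*

$$(P-T)f=q^{1/2}\xi,\quad\|\xi\|^2\le D_P(f),\qquad(P-T)^*h=q_*^{1/2}\xi',\quad\|\xi'\|^2\le D_{P^*}(h).$$

*Proof.* Since $\mathbb E[\ell\mid X]=1$,

$$(P-T)f(X)=\mathbb E\big[(1-\ell)\{f(Y)-Pf(X)\}\mid X\big].$$

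By the Cauchy–Schwarz inequality, $|(P-T)f(X)|^2\le q(X)\operatorname{Var}(f(Y)\mid X)$. The conditional variance has mean $D_P(f)$. This proves the first claim. For the second, exchange $X$ and $Y$. ∎

For $|\zeta|\le1$, define the within-model Green operator on $L^2(\Pi)$ by

$$G_\zeta=\sum_{t\ge0}\zeta^tT^t(I-E).$$

It acts on each model separately. On model $k$, its norm is at most $t_k\sum_{j\ge0}2^{-j}=2t_k$. The next lemma is a weighted resolvent bound of the type studied by Kato (1966). It shows that control over one relaxation time suffices for the entire series.

**Lemma 7.** *Let $a,b\ge0$ be functions such that, on each model $k$, $\sum_{t<t_k}T^ta\le\alpha$ and $\sum_{t<t_k}(T^*)^tb\le\alpha'$. Then*

$$\|b^{1/2}G_\zeta\,a^{1/2}\|\le5\sqrt{\alpha\alpha'},\qquad|\zeta|\le1.$$

*Proof.* Work on one model $k$, and put $n=t_k$. Let $(Z_t)$ be the stationary chain with kernel $P_k$. For $j\in\{1,2\}$ and coefficients $|c_t|\le1$, the Cauchy–Schwarz inequality gives

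$$\begin{aligned}\Big|\sum_{t<jn}c_t\langle h,b^{1/2}T^ta^{1/2}f\rangle\Big|&\le\Big(\sum_{t<jn}\mathbb E\,|h(Z_0)|^2a(Z_t)\Big)^{1/2}\Big(\sum_{t<jn}\mathbb E\,b(Z_0)|f(Z_t)|^2\Big)^{1/2}\\&\le j\sqrt{\alpha\alpha'}\,\|h\|\|f\|.\end{aligned}\tag{8}$$

Let $S=n^{-1}\sum_{t<n}\zeta^tT^t$. Apply (8) with $j=1$ and with one of $a,b$ replaced by the constant $1$, whose sum over $n$ steps is $n$. This gives $\|Sa^{1/2}\|\le\sqrt{\alpha/n}$ and $\|b^{1/2}S\|\le\sqrt{\alpha'/n}$. Since $\|G_\zeta\|\le2n$,

$$\|b^{1/2}SG_\zeta S\,a^{1/2}\|\le2\sqrt{\alpha\alpha'}.$$

Let $N$ be the sum of two independent uniform variables on $\{0,\dots,n-1\}$. Since $TE=ET=E$,

$$G_\zeta-SG_\zeta S=\sum_{t<2n}\Pr(N>t)\,\zeta^t(T^t-E).$$

By (8), the terms containing $T^t$ contribute at most $2\sqrt{\alpha\alpha'}$ to the weighted norm.

Integrating the hypotheses gives $\Phi_ka\le\alpha/n$ and $\Phi_kb\le\alpha'/n$. Hence $\|b^{1/2}Ea^{1/2}\|\le\sqrt{\alpha\alpha'}/n$. Because $\sum_t\Pr(N>t)=n-1$, the terms containing $E$ contribute at most $\sqrt{\alpha\alpha'}$. Adding the three contributions proves the lemma. ∎

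### 3.3 Relaxation time of the trans-dimensional chain

**Theorem 8.** *Under (H1) and (H2),*

$$\max\Big\{\frac{\sigma(\bar P)}{(1+10m)^2},\ \frac{\tau_w}{8+1600m}\Big\}\le\sigma(P)\le(1+10m)^2\sigma(\bar P)+(8+100m)\tau_w.\tag{9}$$

*Moreover, let $K(t)$ be the model indicator of the stationary chain with kernel $P$, and let $\bar K(t)$ be the stationary chain with kernel $\bar P$. For every $n$ and all real square-integrable $u_1,\dots,u_n$,*

$$\frac{\operatorname{Var}\sum_tu_t(\bar K(t))}{(1+10m)^2}\le\operatorname{Var}\sum_tu_t(K(t))\le(1+10m)^2\operatorname{Var}\sum_tu_t(\bar K(t)).\tag{10}$$

*Proof.* Lemma 7, with $a\in\{q,1\}$ and $b\in\{q_*,1\}$, gives

$$\|q_*^{1/2}G_\zeta q^{1/2}\|\le5m,\qquad\max\big\{\|G_\zeta q^{1/2}\|,\|q_*^{1/2}G_\zeta\|\big\}\le5\sqrt{m\tau_w}.\tag{11}$$

Let $u,f,g$ be as in Lemma 4. Then $(I-\zeta T)f=u+\zeta(P-T)f$. Applying $G_\zeta$ and Lemma 6 gives

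$$g=G_\zeta u+\zeta G_\zeta q^{1/2}\xi,\qquad\|\xi\|^2\le D_P(f).\tag{12}$$

Suppose first that $u,h\in H_0$. Then $G_\zeta u=0$ and $\langle h,Tg\rangle=0$. By Lemma 6, (11) and (12),

$$|\langle h,Pg\rangle|=|\langle(P-T)^*h,g\rangle|\le D_{P^*}(h)^{1/2}\|q_*^{1/2}g\|\le5m\,D_{P^*}(h)^{1/2}D_P(f)^{1/2}.$$

Since $D_{P^*}(h)\le D_{\bar P^*}(h)$, condition (a) of Lemma 4 holds with $\eta=5m$.

Next, let $u\in H_1$ be a unit vector and $s=s_P(\zeta,u)$. By (4), (11) and (12),

$$s\le2\|g\|\le4\tau_w+10\sqrt{m\tau_ws}.$$

By (6), condition (b) holds with $\beta=(8+100m)\tau_w$. Lemma 4 now gives both comparisons with $\sigma(\bar P)$ in (9). After centering the $u_t$, (5) and (7) give (10).

It remains to bound $\tau_w$. This is trivial if $H_1=\{0\}$. Otherwise, take a unit vector $u\in H_1$, and now put $f=G_\zeta u$ and $h=(I-\bar\zeta P^*)^{-1}u$. Then

$$\langle u,f\rangle=\langle h,(I-\zeta P)f\rangle=\langle h,u\rangle-\zeta\langle h,(P-T)f\rangle.$$

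By Lemma 6, (4) and (11),

$$s_T(\zeta,u)\le\sigma(P)+10\sqrt{\sigma(P)\,m\tau_w}.$$

The restriction of $T$ to $H_1$ has relaxation time $\tau_w$. By Lemma 3, the supremum of the left side is at least $\tau_w/4$. Then (6) gives $\tau_w\le(8+1600m)\sigma(P)$. ∎

*Proof of Theorem 1.* Apply Lemma 3 to $\sigma(P)$ and $\sigma(\bar P)$ in (9). ∎

Heck et al. (2019) assess the Monte Carlo error of posterior model probabilities by treating $K(t)$ as a first-order Markov chain. Inequality (10) bounds the effect of that approximation on the variance at every run length. The relative error tends to zero with $m$.

Reversible within-model kernels remove one power of $m$, even when $P$ and $\bar P$ are non-reversible.

**Proposition 9.** *Assume (H1) and (H2). If every $P_k$ is reversible and $P\ge cT$ for some $c>0$, then*

$$\frac{\tau_b}{1+m/c}\lesssim\tau(P)\lesssim\frac{\tau_w}{c}+(1+m/c)\,\tau_b.$$

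*Proof.* Write $P=cT+(1-c)R$, where $R$ is a $\Pi$-invariant Mtk. Convexity of the squared norm gives $D_P(f)\ge cD_T(f)=c\langle g,(I-T^2)g\rangle$.

The positive operator $(G_1+G_{-1})/2$ inverts $I-T^2$ on $H_1$ and has norm at most $2\tau_w$. Since $T=T^*$, Lemma 7 applies with $a=b=q_*$. Therefore

$$\|q_*^{1/2}g\|^2\le5m\,D_P(f)/c,\qquad\|g\|^2\le2\tau_wD_P(f)/c.$$

Using these in the preceding proof verifies Lemma 4 with $\eta^2=5m/c$ and $\beta=8\tau_w/c$. ∎

**Remark.** Proposition 9 also sharpens the classical reversible bounds. Let $P$ be reversible with holding probability at least $1/2$, and let $P_k$ reject every move out of block $k$. If $e(x)$ is the exit probability, then $q=q_*\le2e$, and one may take $c=1/2$. So the factor $e_{\max}\tau_w$ of Jerrum et al. (2004) is replaced by the largest expected number of attempted exits in one relaxation time.

For instance, cut the lazy walk on a cycle into $M\ge3$ arcs of length $L$. Then $\tau_w\asymp L^2$, $\tau_b\asymp M^2L$ and $m\lesssim L$. Proposition 9 gives the correct order $M^2L^2$. The bounds of Madras and Randall and of Jerrum et al. give $M^2L^3$.

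## 4 Examples

### 4.1 Toy chains

Let $\Phi$ be the standard normal law on $\mathbb R^L$, where $L\ge2$. Let $U$ be the Mtk that sends $(z_1,\dots,z_L)$ to $(z_2,\dots,z_L,z')$, with $z'$ a fresh standard normal variable. Then $U^L$ draws exactly from $\Phi$, while $\|U^t\|=1$ for $t<L$. So $\tau(U)=L$. The adjoint $U^*$ shifts in the opposite direction.

Put $A=I-(U+U^*)/2$. The function

$$\psi(z)=\sqrt{\frac2{L+1}}\,\sum_{j=1}^L\sin\Big(\frac{\pi j}{L+1}\Big)z_j$$

is standard normal under $\Phi$. It satisfies $A\psi=\mu\psi$, where $\mu=1-\cos(\pi/(L+1))\asymp L^{-2}$. For mean-zero $g$, telescoping along the stationary $U$-chain gives

$$\|g\|^2=\tfrac12\mathbb E|g(Z_0)-g(Z_L)|^2\le L^2\langle g,Ag\rangle.\tag{13}$$

**Proposition 10.** *None of the four exponents of $1+m$ in (2) can be lowered. Neither can the two exponents of $1+m/c$ in Proposition 9.*

*Proof.* Consider four families, each with $m\le3L$, as $L\to\infty$.

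*(i) Upper bound, within-model term.* Take one model, with $P_1=(1-1/L)I+U/L$ and $P=I-A/L$. The waiting time for $L$ shifts has mean $L^2$, so Markov's inequality gives $\tau_w\le2L^2$. Joint convexity of the $\chi^2$ divergence gives $q,q_*\le1/L$, so one may take $m=2L$. Here $\tau_b=1$, while $P\psi=(1-\mu/L)\psi$ gives $\tau(P)\gtrsim L^3$.

*(ii) Lower bound, within-model term.* Take one model with $P_1=U$. Let $P$ be the equal mixture of $U$ and an exact draw from $\Phi$. Then $\tau_w=L$, one may take $m=L$, and $\tau(P)=1$.

For the other two families, take equally weighted models on the cycle $\mathbb Z/M\mathbb Z$, with $M=2L^2$ and $\Phi_k=\Phi$. Let

$$P=(I+U+U^*+S)/4,\qquad P_k=U,$$

where $S$ is a measure-preserving bijection that changes only $k$. Then $\tau_w=L$, and Lemma 2 allows $m=3L$. In both families, $\bar P$ is a lazy symmetric nearest-neighbor walk whose step probability does not depend on $L$. Hence $\tau_b\asymp L^4$.

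*(iii) Upper bound, between-model term.* Let $S$ send $k$ to $k+(-1)^k$ if $\psi\ge1$, to $k-(-1)^k$ if $\psi\le-1$, and to $k$ otherwise. This is an involution, so $P$ is reversible. Let $\tilde\psi=\max\{-1,\min\{\psi,1\}\}$ and

$$f(k,z)=\exp\Big\{\frac{2\pi i}M\Big(k+\frac{(-1)^k}2\tilde\psi(z)\Big)\Big\}.$$

Then $|f|=1$ and $Sf=f$. Shifting $k$ by 2 shows that $f$ has mean zero. For fixed $k$, $f$ is a $(\pi/M)$-Lipschitz function of $\psi$, so

$$\langle f,(I-P)f\rangle=\tfrac12\langle f,Af\rangle\le\pi^2\mu/(2M^2).$$

Thus $\tau(P)\gtrsim L^6\asymp L^2\tau_b$.

*(iv) Lower bound, between-model term.* Let $S$ send $k$ to $k+\operatorname{sgn}\psi$. Section B shows that $\tau(P)\lesssim L^2\asymp\tau_b/L^2$.

Finally, in (iii) and (iv) one may instead choose the reversible kernels $P_k=(I+U+U^*)/3$. Then $c=3/4$, and (13) and Lemma 2 give $\tau_w,m\lesssim L^2$. This proves the claim about Proposition 9. ∎

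Some condition like (H2) is necessary. With one model, let $P$ apply $U$ and then rotate the coordinates back by one place. This chain uses $U$ in every iteration, yet it only ever refreshes $z_1$.

### 4.2 Non-reversible jumps between nested models

#### 4.2.1 The algorithm

Let $\mathsf K=\{1,\dots,M\}$ with $M\ge2$. The sampler of Gagnon and Doucet (2021) carries a direction $v\in\{-1,1\}$. A jump proposes model $k+v$ and is accepted according to Green's ratio. If it is rejected or out of range, $v$ is reversed. This move preserves the product of $\Pi$ and the uniform law of $v$.

Let $\alpha(k,v)$ be the acceptance probability averaged over $\Phi_k$. It satisfies $w_k\alpha(k,v)=w_{k+v}\alpha(k+v,-v)$. Let

$$r=\max\{1-\alpha(k,v):k,\,k+v\in\mathsf K\},$$

and assume $r\le1/2$. Let $\gamma$ be the spectral gap of the reversible walk $B$ with $B(k,k\pm1)=\alpha(k,\pm1)/2$. Testing with the indicator of $\{1\}$ shows that $\gamma\le1$.

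The within-model kernels may be any that satisfy (H1). Set

$$\varepsilon=1/(4\tau_w),\qquad\theta=\max\{r,\sqrt\gamma\}.$$

In each iteration, attempt a jump with probability $\varepsilon$, redraw $v$ with probability $\varepsilon\theta$, and otherwise apply $P_k$. The occasional randomization of the direction follows Diaconis et al. (2000). Call this kernel $P_{\rm NRJ}$.

For comparison, let $P_{\rm RJ}$ attempt the same jump with probability $\varepsilon$, in a freshly drawn direction, and otherwise apply $P_k$.

#### 4.2.2 Convergence analysis

**Proposition 11.** *For these algorithms,*

$$\tau(P_{\rm NRJ})\lesssim\tau_w\big(\gamma^{-1/2}+r/\gamma\big),\qquad\tau(P_{\rm RJ})\asymp\tau_w/\gamma.$$

*Proof.* For $P_{\rm NRJ}$, treat $(k,v)$ as the model. Lemma 2 allows $m=1$ for both algorithms. The projection of $P_{\rm RJ}$ is $I-\varepsilon(I-B)$, whose relaxation time is of order $1/(\varepsilon\gamma)$. Section C shows that the projection of $P_{\rm NRJ}$ has relaxation time $\lesssim\varepsilon^{-1}(1/\theta+\theta/\gamma)$. Apply Theorem 1. ∎

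With equal weights and $r\lesssim1/M$, one has $\gamma\asymp M^{-2}$. The non-reversible sampler then relaxes in $O(\tau_wM)$ steps, and the reversible one in order $\tau_wM^2$. For the same non-reversible sampler, the right side of (1) is at least of order $\tau_w^2M^2$. The speed-up thus requires neither exact draws from $\Phi_k$ nor reversible within-model kernels.

### 4.3 Variable selection with the reversible jump Zig-Zag sampler

#### 4.3.1 The model

Models are subsets $k\subset\{1,\dots,d\}$. The parameter is $z=(z_0,\dots,z_d)$, where $z_0$ is an intercept and $z_j=0$ for $j\notin k\cup\{0\}$. On model $k$, the unnormalized posterior density is $\kappa^{|k|}e^{-\mathcal U(z)}$, assumed integrable. Here $\kappa>0$, the function $\mathcal U$ is twice continuously differentiable, and

$$\Lambda:=\sup_z\max_j\sum_i|\partial_i\partial_j\mathcal U(z)|<\infty.$$

This includes the spike-and-slab probit regression studied by Qin (2023), and its logistic analogue.

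#### 4.3.2 The algorithm

Append to each active coordinate a velocity $v_j$, uniform on $\{-1,1\}$ at stationarity. Fix $p\in(0,1)$ and $\nu>0$. The process evolves as follows.

- Each active coordinate moves with velocity $v_j$, which flips at rate $(v_j\partial_j\mathcal U(z))_++\nu$.
- When an active coordinate $j\ge1$ hits zero, it is deleted with probability $p$. Otherwise it passes through.
- Each inactive coordinate is activated at rate $p\kappa$, starting at zero with a uniform velocity.

Chevallier et al. (2023) show that this construction preserves the posterior. Let $P_t$ be its semigroup, and let $T_t$ be the semigroup with deletions and activations switched off.

Put $t_{\rm rel}=\inf\{t>0:\|P_t\|\le1/2\}$. Let $t_{\rm w}$ be the largest corresponding time among the within-model Zig-Zag processes.

Andrieu et al. (2021) prove exponential $L^2$ convergence of the refreshed Zig-Zag process under three conditions: the potential is $C^3$ with polynomially bounded derivatives, its Hessian is bounded below, and $\liminf_{|z|\to\infty}(|\nabla\mathcal U|^2/2-\Delta\mathcal U)>0$. These hold in each probit or logistic model with a Gaussian slab, so $t_{\rm w}<\infty$ there.

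#### 4.3.3 Convergence analysis

Let $\mathcal L$ be the reversible generator on models with rate $1$ from $k$ to $k\cup\{j\}$, and rate $w_k/w_{k\cup\{j\}}$ in the opposite direction. Its spectral gap $\gamma_0>0$ depends only on the posterior model probabilities. Put

$$R=2+t_{\rm w}\big(\sqrt\Lambda+\nu+\kappa\big),\qquad m_p=R\Big[\exp\big\{3d\big((1-p)^{-2}-1\big)\big\}-1\Big].$$

**Proposition 12.** *Suppose that $t_{\rm w}<\infty$. For every $p\in(0,1)$, the sampler converges exponentially in $L^2(\Pi)$, with*

$$t_{\rm rel}\lesssim(1+m_p)\,t_{\rm w}+\frac{(1+m_p)^2}{p\kappa\gamma_0}.$$

*If $p\le1/(18dR)$, then*

$$t_{\rm rel}\asymp t_{\rm w}+\frac1{p\kappa\gamma_0}.$$

*Proof.* Let $\Delta=1/(\sqrt\Lambda+\nu+\kappa)$ and $h=\Delta/n$. Section D shows that the pair $(P_h,T_h)$ satisfies (H2) with $m=m_p$ for every $n$. It also shows that the projection of $P_h$ is $\bar P_h=I+hp\kappa\mathcal L+o(h)$.

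There are finitely many models, so $h\tau(\bar P_h)\to(\log2)/(p\kappa\gamma_0)$. Since semigroup norms are nonincreasing, $h\tau(P_h)\to t_{\rm rel}$ and $h\tau_w\to t_{\rm w}$. Multiply (2) by $h$ and let $n\to\infty$.

For the last claim, $(1-p)^{-2}-1\le6p$ when $p\le1/2$. So $p\le1/(18dR)$ implies $m_p\le R(e^{1/R}-1)\le2$. ∎

No earlier convergence rate for this sampler appears to be available. The passage to continuous time depends on the form of (H2). Near a coordinate hyperplane, the one-step exit probability stays of order $p$ as $h\to0$, while $t_k$ grows like $1/h$. Their product diverges, but $m$ remains bounded.

## 5 Discussion

Theorem 1 and Proposition 10 settle how the relaxation time can depend on $m$, given those of the two components. They also suggest a tuning rule. If the within-model dynamics is interrupted about once per relaxation time, the two kinds of moves can be optimized separately. More frequent interruptions can help or hurt, by up to the square of their number.

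The results concern $L^2$ convergence, so total variation bounds require control of the initial distribution. The constants have not been optimized, and $\tau_w$ and $\tau_b$ must still be estimated for the model at hand. Proposition 12 identifies the exact order only for small $p$.

Condition (H2) excludes samplers that always leave a model on reaching a boundary. This includes the case $p=1$ and the sticky processes of Bierkens et al. (2023). Absolute continuity enters the proof of Theorem 1 only through Lemma 6, so a substitute for that lemma is the natural route to those samplers.

## Supplement: Technical Proofs

### A Proof of Lemma 3

The zero space is trivial. Otherwise, submultiplicativity gives $\|(I-\zeta Q)^{-1}\|\le\sum_t\|Q^t\|\le2\tau(Q)$. By (4), $\sigma(Q)\le4\tau(Q)$.

For the converse, take $u_t=Q^{n-t}f$ in (5). For $t\le t'$, one has $\langle u_t,Q^{t'-t}u_{t'}\rangle=\|Q^{n-t}f\|^2$. Together with Parseval's identity, this gives

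$$n^2\|Q^{n-1}f\|^2\le V_Q\le\sigma(Q)\sum_t\|u_t\|^2\le n\,\sigma(Q)\|f\|^2.$$

If $\sigma(Q)<\infty$, choose $n=\lfloor4\sigma(Q)\rfloor+1$ to obtain $\tau(Q)\le4\sigma(Q)$. Under the last hypothesis of the lemma, (4) gives $\sigma(Q)\le2/\delta$. ∎

### B The toy chain in case (iv)

Put $\chi=\operatorname{sgn}\psi$. For $\xi\in(2\pi/M)\mathbb Z\cap(-\pi,\pi]$, the spaces of functions $e^{i\xi k}f(z)$ are orthogonal and invariant under $P$. On each, $P$ acts as

$$P_\xi=I-\frac A2-\frac{1-\cos\xi}4+\frac{i\sin\xi}4\,\chi.$$

Let $\|f\|=1$, with $f$ of mean zero if $\xi=0$, and put $\delta=\|(I-\zeta P_\xi)f\|$. By Lemma 3, it suffices to show $\delta\gtrsim L^{-2}$. For $\xi=0$, this follows from (13) and $0\le A\le2I$.

Let $\xi\ne0$, so that $|\xi|\ge\pi/L^2$. One may assume $\delta\le\epsilon_0L^{-2}$ for a small universal $\epsilon_0$. Write $f=a+g$, with $a$ constant and $g$ of mean zero. By (3) with holding probability $1/4$, together with (4) and (13),

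$$\|g\|^2\le8L^2\delta,\qquad1-\cos\xi\le16\delta.$$

Thus $\|g\|$ is small, $|a|$ is close to 1, and $|\sin\xi|\asymp|\xi|$. Also $|\zeta|\ge1-\delta\ge1/2$. With $\omega=1/\zeta-1+(1-\cos\xi)/4$,

$$\Big\|\Big(\omega+\frac A2-\frac{i\sin\xi}4\chi\Big)f\Big\|\le2\delta.$$

Pairing with the constant function gives $|\omega|\lesssim\delta+|\xi|\|g\|$. Pairing with $\psi$ gives

$$\frac{|\sin\xi|}4\,\Big|a\,\mathbb E|\psi|+\langle|\psi|,g\rangle\Big|\le2\delta+(|\omega|+\mu/2)\|g\|.$$

Hence $|\xi|\lesssim\delta+\mu\|g\|+|\xi|\|g\|^2$. For small $\epsilon_0$, the last term can be absorbed into the left side. This leaves $|\xi|\lesssim\sqrt\delta/L$. Therefore $\delta\gtrsim L^2\xi^2\gtrsim L^{-2}$. ∎

### C The projected non-reversible jump chain

The argument uses a corrector function, as is standard in the study of lifts (see Eberle and Lörler, 2024, 2026). Define

$$Ff(k,v)=f(k,-v),\qquad Jf(k,v)=\alpha(k,v)f(k+v,-v)+(1-\alpha(k,v))f(k,v).$$

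Both are self-adjoint contractions. The projected kernel is

$$\bar P=I-\varepsilon\mathcal A,\qquad\mathcal A=I-JF+\theta(I-F)/2.$$

Note that $F\mathcal A$ is self-adjoint.

The kernel $J$ fixes the two outward-pointing end states. On each pair $\{(k,1),(k+1,-1)\}$, it has eigenvalue 1 and another eigenvalue in $[-1,-1+2r]$. Let $N$ be the orthogonal projection onto the range of $I-J$. Since $r\le1/2$,

$$N\le I-J,\qquad\|(I+J)N\|\le2r.\tag{14}$$

Let $f$ have mean zero and norm 1, and put $\delta=\|(I-\zeta\bar P)f\|/\varepsilon$. The claim is that

$$\delta\ge\min\{\theta/8,\ \gamma/(90\theta)\}.$$

By Lemma 3, this gives the bound used in Proposition 11. If $|\zeta|\le1/2$, then $\delta\ge1/(2\varepsilon)$, which suffices. So assume $|\zeta|>1/2$ and $\delta\le\theta/8$. With $\omega=(1-\zeta)/(\varepsilon\zeta)$,

$$\|(\omega+\mathcal A)f\|\le2\delta.\tag{15}$$

Write $f=\phi+g$, where $\phi$ is even and $g$ is odd in $v$. Since $\bar P$ holds with probability at least $1/2$, (3) and (4) give

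$$\theta\|g\|^2\le\operatorname{Re}\langle f,\mathcal Af\rangle\le2\delta.$$

In particular, $\|g\|^2\le1/4$.

Pairing the vector in (15) with $f$ gives $|\operatorname{Re}\omega|\le4\delta$. Next pair it with $Ff$ and take imaginary parts. Since $\langle Ff,\mathcal Af\rangle$ is real and $\langle Ff,f\rangle\ge1/2$, this gives $|\operatorname{Im}\omega|\le4\delta$. Hence $\|\mathcal Af\|\le8\delta$.

The compression of $J$ to even functions is $B$. Let $h$ be the even, mean-zero solution of $(I-B)h=\phi$. Then

$$\|Nh\|^2\le\langle h,(I-J)h\rangle\le1/\gamma,\qquad\langle Nh,(I-J)\phi\rangle=\|\phi\|^2.$$

Now $\mathcal Af=(I-J)\phi+(I+J+\theta I)g$. Pair this with $Nh$, and use (14) and $r\le\theta$:

$$\frac34\le\|\phi\|^2\le\gamma^{-1/2}\big(8\delta+3\theta\|g\|\big)\le5\sqrt{2\theta\delta/\gamma}.$$

Thus $\delta\ge\gamma/(90\theta)$. ∎

### D The skeleton of the Zig-Zag sampler

**Condition (H2).** Let $(X_t)$ be the stationary within-model process in model $k$. For a time interval $\mathsf I$, let $H_{\mathsf I}$ count the zeros of the coordinates $j\in k$ during $\mathsf I$. Given this path, the probability of no interruption during $\mathsf I$ is

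$$W_{\mathsf I}=(1-p)^{H_{\mathsf I}}\exp\{-p\kappa(d-|k|)\,|\mathsf I|\}>0.$$

So $\Pi(dx)P_h(x,dy)$ dominates $\mathbb E[W_{[0,h]}\mid X_0=x,X_h=y]\,\Pi(dx)T_h(x,dy)$. The density $\ell$ therefore exists, and Jensen's inequality gives

$$\ell(X_0,X_h)\le\mathbb E[W_{[0,h]}^{-1}\mid X_0,X_h].$$

By a change of measure, $q(X_0)=\mathbb E[\ell(X_0,X_h)\mid X_0]-1$, and likewise for $q_*(X_h)$.

For numbers $y_i\ge1$, one has $\sum_i(y_i-1)\le\prod_iy_i-1$. Apply this to the $n$ steps that make up $[0,\Delta]$. The Markov property gives

$$\sum_{i<n}T_h^iq(X_0)\le\mathbb E[W_{[0,\Delta]}^{-1}\mid X_0]-1,\qquad\sum_{i<n}(T_h^*)^iq_*(X_\Delta)\le\mathbb E[W_{[0,\Delta]}^{-1}\mid X_\Delta]-1.\tag{16}$$

Fix $X_0$. Let $\varsigma_j$ be the sign of $\partial_j\mathcal U$ at time zero, with either sign allowed if the derivative vanishes. Up to time $\Delta$, flips of $v_j$ from $-\varsigma_j$ to $\varsigma_j$ occur at rate at most $\Lambda\Delta+\nu\le1/\Delta$. Their total number $N'$ over $j\in k$ is therefore stochastically dominated by a Poisson variable with mean $d$.

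Flips alternate in direction, and a flip separates any two zeros of a coordinate. Thus $H_{[0,\Delta]}\le2d+2N'$. With $a=(1-p)^{-1}$,

$$\mathbb E[W_{[0,\Delta]}^{-1}\mid X_0]\le a^{2d}\,e^{d(a^2-1)}\,e^{pd}\le e^{3d(a^2-1)}.$$

The stationary Zig-Zag process is invariant in law under reversing time and negating velocities (Andrieu and Livingstone, 2021). So the same bound holds given $X_\Delta$.

Finally, $ht_k\le t_{\rm w}+h$, so $t_k$ steps are covered by at most $R$ windows of length $\Delta$. Summing (16) over these windows proves (H2) with $m=m_p$.

**The projected kernel.** For $j\in k$, let $\varrho_j$ be the marginal density of $z_j$ in model $k$. The function $\varrho_j(y)e^{\Lambda y^2/2}$ is an integral of convex functions of $y$ and is finite almost everywhere. It is therefore finite and continuous everywhere. By the form of the posterior, $\varrho_j(0)=\kappa w_{k\setminus\{j\}}/w_k$.

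Consider paths on which exactly one event occurs in $[0,h]$. Activation of a given coordinate has rate $p\kappa$. Deletion of $j$ occurs with probability $p$ from states with $-h<v_jz_j<0$, and this set has mass $h\varrho_j(0)+o(h)$. Fatou's lemma, applied after rescaling $z_j$ by $h$ in the second case, gives

$$\liminf_{h\to0}h^{-1}\bar P_h(k,k')\ge p\kappa\,\mathcal L(k,k'),\qquad k'\ne k.\tag{17}$$

For the matching upper bound, recall that coordinates move at unit speed. The number of zeros of $z_j$ in $(0,h)$ is thus at most

$$\liminf_{\delta\downarrow0}\frac1{2\delta}\int_0^h\mathbf 1\{|z_j(t)|<\delta\}\,dt.$$

By stationarity and Fatou's lemma, its mean is at most $h\varrho_j(0)$. Therefore

$$1-\bar P_h(k,k)\le\mathbb E[1-W_{[0,h]}]\le hp\kappa(d-|k|)+hp\sum_{j\in k}\varrho_j(0)=hp\kappa\sum_{k'\ne k}\mathcal L(k,k').$$

Together with (17), this gives $\bar P_h=I+hp\kappa\mathcal L+o(h)$. ∎
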